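# Uniqueness for Control-Approximation Problems with Irrational Powers of Polyhedral Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality theory passes from a control-approximation or location problem to its optimal value as a function of the data. This work studies the opposite direction. The problems considered are finite-dimensional and have polyhedral gauges, polyhedral restrictions and one common exponent $\alpha>1$.

For irrational $\alpha$, the value function on an arbitrarily small open set determines the individual distance terms at the optimum on a dense open part of that set. Only constant terms and the splitting of a term into proportional parts remain invisible. No genericity of the operators or weights is assumed.

Two consequences follow for irrational $\alpha$. A linear $\ell_\alpha$-approximation problem has exactly one shortest equivalent form, up to signed permutations. A multifacility network with at least three given points is identified, with its weights, among all networks with no more edges, provided that on the line no optimal distance vanishes identically and no two are proportional.

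The assertion on the distance terms is false for every rational $\alpha$ with odd numerator.

**Keywords:** location problem, control-approximation problem, gauge, value function, inverse problem

**AMS subject classification:** Primary 49N45, 90B85, secondary 49N15, 46B04, 12H05.

## 1. Introduction

In the multifacility location problem, $m$ points $a_1,\dots,a_m$ are given and $n$ new points are sought. The interacting pairs form the edges of a graph, and the task is

$$\sum_{e=\{u,v\}} w_e\,\gamma(x_u-x_v)^\alpha\to\inf,\qquad x_i=a_i\quad(i=1,\dots,m).\tag{1.1}$$

Wanka and Krallert [14] embed (1.1) in a class of control-approximation problems with powers of gauges, linear operators, linear terms and cone restrictions. They derive a dual problem from the optimal value under perturbations. They also formulate the vector problem in which all distances are minimized simultaneously.

Suppose that only the optimal value is known, as a function of a few data such as the given points. The new points and their interactions are then hidden by the minimization. Can they be recovered? Can the problem be replaced by a smaller one with the same values? Does the scalar value determine the vector of distances?

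For squared Euclidean distances almost everything is lost. The value of (1.1) is then a quadratic form with $m(m-1)/2$ coefficients, and all new points can be eliminated. It is shown here that irrational exponents behave in the opposite way. For finite-dimensional polyhedral problems with a common irrational exponent, the value function determines the optimal distance terms up to two obvious ambiguities.

The reason is a property of the primal and dual solutions. After these ambiguities are removed, the optimal distances and their dual counterparts satisfy no polynomial relations except those generated by affine ones.

Section 2 formulates the problems. Section 3 proves the statement on polynomial relations, and section 4 connects it with the optimality conditions. Section 5 contains three uniqueness theorems for irrational exponents. Section 6 gives counterexamples for a dense set of rational exponents, and section 7 summarizes.

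The closest earlier results are the following.

- Plotkin [9] and Rudin [12] proved that isometries between subspaces of $L_\alpha$ extend when $\alpha$ is not an even integer. In finite dimensions this corresponds to problems without control variables. Theorem 2 treats quotients of subspaces, where minimization takes place. Its formulation is modelled on Kalman's theorem on minimal realizations [8]. Non-uniqueness for even integers is classical [10].
- Curtis, Ingerman and Morrow [5] recover the conductances of a critical circular planar linear network. Johnson [6] treats nonlinear conductors on a known circular planar graph. The continuous inverse problem for power laws is studied in [13] and [4].
- Kalman and Krauthgamer [7] exclude local star-triangle transformations for $1<\alpha<\infty$, $\alpha\ne2$. The incompressibility of three-terminal power-law networks is the subject of [18]. That phenomenon is not claimed as new here.

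The main tool is a theorem of Ax [2], whose use for power functions is known from [17] and [3]. I know of no earlier uniqueness theorem for arbitrary operators in the presence of control variables.

Throughout, $\alpha>1$, $s=\alpha-1$ and $J(t)=|t|^s\operatorname{sign}t$. Products, powers, logarithms and $J$ act on vectors coordinatewise. The standard scalar product is $\langle\cdot,\cdot\rangle$, and $D$ denotes the derivative. Balls are open. The space $\ell_\alpha^N$ is $\mathbb R^N$ with the norm $\|z\|_\alpha=(\sum|z_i|^\alpha)^{1/\alpha}$. Two functions are *proportional* if one is a constant multiple of the other.

## 2. The control-approximation problem

A *polyhedral gauge* is the maximum of $0$ and finitely many linear forms. It need not be symmetric. For data $a\in\mathbb R^k$ and a control variable $x\in\mathbb R^n$, consider

$$V(a)=\inf\Big\{\sum_{i=1}^N\gamma_i(S_ix+T_ia+c_i)^\alpha+\langle l,x\rangle\ \Big|\ Ax+Ba+c\in-K\Big\}.\tag{P}$$

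Here the $\gamma_i$ are polyhedral gauges on finite-dimensional spaces, $S_i,T_i,A,B$ are linear maps, and $K$ is a polyhedral cone. Weights are absorbed into the gauges. State variables that are optimized, as in [14], are counted as part of $x$.

If $V$ is finite near $a$, the *optimal distances*

$$r_i(a)=\gamma_i(S_ix+T_ia+c_i),\qquad x\text{ optimal},$$

exist and do not depend on the choice of $x$ (Lemma 2).

On a given ball, discard the constant $r_i$. Divide the others into classes of proportional functions, and add up the $r_i^\alpha$ in each class. The resulting functions are the **cost terms** of (P) on that ball. Nothing finer can be read off from $V$, since $r^\alpha$ can always be split into $\theta r^\alpha+(1-\theta)r^\alpha$, and constant terms can be redistributed.

A special case is the linear approximation problem

$$V(a)=\min\{\|z\|_\alpha^\alpha\mid z\in Ra+L\},\tag{H}$$

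given by a linear map $R:\mathbb R^k\to\mathbb R^N$ and a subspace $L\subset\mathbb R^N$. Its unique solution $z(a)$ is continuous, satisfies $z(ta)=tz(a)$, and is characterized by

$$z(a)\in Ra+L,\qquad Jz(a)\in L^\perp.\tag{2.1}$$

The problem $(N,R,L)$ is **reduced** if no $z_i$ vanishes identically on $\mathbb R^k$ and no two are proportional there.

A **network** is a finite simple graph with positive edge weights, whose vertices are $m$ given and $n$ new points. Each new point is required to be joined by a path to a given one. On the real line, (1.1) is a problem (H) with

$$z_e=w_e^{1/\alpha}(x_u-x_v)$$

and $\dim L=n$. The network is called reduced if this problem is reduced.

## 3. Irrational powers

The following case of [2, Theorem 3] is used.

**Theorem of Ax.** *Let $y_1,\dots,y_n$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then*

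$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}Dy,$$

*where the rank is the maximal rank on the ball.*

Let $\Delta$ be a finite-dimensional $\mathbb Q$-space of analytic functions modulo constants. Write

- $\dim_{\mathbb R}\Delta$ for the dimension of its real span,
- $\operatorname{rk}\Delta$ for the maximal Jacobian rank of a basis,
- $\operatorname{td}\Delta$ for the transcendence degree over $\mathbb R$ of the field generated by the $e^y$, $y\in\Delta$.

The functions $y$ themselves have transcendence degree at most $\dim_{\mathbb R}\Delta$. Therefore

$$\operatorname{td}\Delta\ge\dim_{\mathbb Q}\Delta-\dim_{\mathbb R}\Delta+\operatorname{rk}\Delta.\tag{3.1}$$

For an analytic map $z:\Omega\to(0,\infty)^N$ on a ball $\Omega\subset\mathbb R^k$, put $f=z^s$ and

$$L_z=\operatorname{span}\{Dz(a)\xi-Dz(b)\xi\},\qquad F_z=\operatorname{span}\{Df(a)\xi\},$$

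where $a,b\in\Omega$ and $\xi\in\mathbb R^k$.

**Lemma 1.** *Let $s>0$ be irrational, and let the coordinates of $z$ be nonconstant and pairwise non-proportional. If $L_z\perp F_z$, then*

$$L_z=F_z^\perp.$$

*Moreover, the Zariski closure of $\{(z(a),f(a))\mid a\in\Omega\}$ is the product of the affine hulls of $z(\Omega)$ and $f(\Omega)$.*

**Proof of Lemma 1.** If $Dz(a)\xi=0$, the hypothesis gives, for every $b$,

$$0=\langle Dz(b)\xi,Df(b)\xi\rangle=s\sum_i z_i(b)^{s-1}(Dz_i(b)\xi)^2.$$

Thus $Dz$ has constant kernel and constant rank $\kappa$. The space $M=L_z+\operatorname{im}Dz(a)$ does not depend on $a$, and $\dim M\le\dim L_z+\kappa$. The affine hulls of $z(\Omega)$ and $f(\Omega)$ have the directions $M$ and $F_z$.

Let $X$ and $Y$ be the real Zariski closures of $z(\Omega)$ and $f(\Omega)$. They are irreducible, because analytic functions on a ball form an integral domain. Let $\Gamma$ be the $\mathbb Q$-span of the $\log z_i$ modulo constants, and let $\rho=\dim_{\mathbb Q}\Gamma$. Then $\dim X=\operatorname{td}\Gamma$ and $\dim Y=\operatorname{td}(s\Gamma)$.

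*Step 1: a lower bound.* Put $\Delta=\Gamma\cap s\Gamma$, $d=\dim_{\mathbb R}\Gamma$ and $j=\dim_{\mathbb R}\Delta$. Choose $\mathbb R$-independent elements $y_1,\dots,y_d\in\Gamma$ with $y_1,\dots,y_j\in\Delta$. The elements

$$y_1,\dots,y_d,\ y_1/s,\dots,y_j/s$$

belong to $\Gamma$. They are $\mathbb Q$-independent because $s$ is irrational. Hence $\rho\ge d+j$.

Submodularity of the transcendence degree and (3.1) now give

$$\begin{aligned}\dim X+\dim Y&\ge\operatorname{td}(\Gamma+s\Gamma)+\operatorname{td}\Delta\\&\ge2\rho-d-j+\kappa+\operatorname{rk}\Delta\\&\ge\rho+\kappa+\operatorname{rk}\Delta.\end{aligned}\tag{3.2}$$

*Step 2: an upper bound.* Choose $a_0$ with two properties. First, $z^0=z(a_0)$ and $f^0=f(a_0)$ are nonsingular points of $X$ and $Y$. Second, the linear forms $D\log z_i(a_0)$ are nonzero and pairwise distinct. By the hypothesis on the coordinates, only a proper analytic subset of $\Omega$ is excluded.

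Let $W\subset\mathbb R^N$ be the orthogonal complement of

$$\Big\{\nu\in\mathbb Z^N\ \Big|\ \prod_i z_i^{\nu_i}\text{ is constant}\Big\}.$$

It has dimension $\rho$. The monomials in question are constant on the positive parts of both $X$ and $Y$. Consequently, near $0$, the sets

$$\mathcal X=\{u\mid z^0e^u\in X\},\qquad\mathcal Y=\{u\mid f^0e^u\in Y\}$$

are submanifolds of $W$ of dimensions $\dim X$ and $\dim Y$. Denote their tangent spaces at $0$ by $T_X$ and $T_Y$, and put

$$H=\{h\in\mathbb R^N\mid z^0h\in M,\ f^0h\in F_z\}.$$

If $h\in H$ and $z^0h\in L_z$, then $\sum z_i^0f_i^0h_i^2=0$, so $h=0$. This shows $\dim H\le\kappa$. On the other hand,

$$\operatorname{im}D\log z(a_0)\subset T_X\cap T_Y\subset H.$$

These three spaces therefore coincide and have dimension $\kappa$. It follows that

$$\dim X+\dim Y=\dim(T_X+T_Y)+\kappa\le\rho+\kappa.\tag{3.3}$$

Comparison with (3.2) gives equality in (3.3), as well as $\Delta=0$ and $T_X+T_Y=W$.

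*Step 3: absence of multiplicative relations.* The manifolds $\mathcal X$ and $\mathcal Y$ are transversal in $W$. Their intersection is thus a manifold of dimension $\kappa$ near $0$.

For $u\in\mathcal X\cap\mathcal Y$ one has $z^0(e^u-1)\in M$ and $f^0(e^u-1)\in F_z$. So the immersion $u\mapsto e^u-1$ sends this manifold into $H$. Since the dimensions agree, its image contains a neighbourhood of $0$ in $H$.

By the choice of $a_0$, some $h\in H$ has nonzero, pairwise distinct coordinates. For all small $\lambda$,

$$\log(1+\lambda h)\in W.$$

The Taylor coefficients show that $h,h^2,\dots,h^N\in W$. These vectors are independent by Vandermonde's determinant. Hence $\rho=N$.

*Step 4: conclusion.* It has been shown that

$$N+\kappa=\dim X+\dim Y\le\dim M+\dim F_z\le\dim L_z+\kappa+\dim F_z\le N+\kappa.$$

Thus $L_z=F_z^\perp$, and $X$ and $Y$ are the affine hulls. Since $\Delta=0$, inequality (3.1) gives

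$$\operatorname{td}(\Gamma+s\Gamma)\ge2N-d+\kappa\ge N+\kappa.$$

The pairs $(z(a),f(a))$ are therefore Zariski dense in $X\times Y$. ∎

## 4. The dual solution

In the optimality conditions of [14], the number $f_i=r_i^{\alpha-1}$ is the dual gauge of the $i$-th dual variable. The next lemma expresses the second derivative of $V$ by pairing the primal solution at one data point with this dual solution at another.

**Lemma 2.** *Let $\alpha>1$, and let the value function of (P) be finite on an open set $\Omega$. Then the optimal distances are well defined on $\Omega$. A dense open subset of $\Omega$ is covered by balls on which $V$ and $r$ are analytic, each $r_i$ is either identically zero or positive, and*

$$\alpha\,\langle Dr(a)\xi,Df(b)\eta\rangle=D^2V(b)[\xi,\eta]\tag{4.1}$$

*for all $a,b$ in the ball and all $\xi,\eta\in\mathbb R^k$.*

**Proof of Lemma 2.** Let $\Pi$ consist of the triples $(a,r,h)$ for which some feasible $x$ satisfies $\gamma_i(S_ix+T_ia+c_i)\le r_i$ for all $i$ and $\langle l,x\rangle\le h$. This is a polyhedron, and

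$$V(a)=\inf\Big\{\sum r_i^\alpha+h\ \Big|\ (a,r,h)\in\Pi\Big\}.$$

Since $V$ has finite values, $h$ is bounded below on $\Pi$ by an affine function of $(a,r)$. Coercivity and strict convexity in $r$ give a unique minimizer $(r(a),h(a))$. So optimal $x$ exist, and all of them have the distances $r(a)$. The minimizer is locally bounded, and the convex function $V$ is continuous on $\Omega$. By uniqueness the minimizer is continuous as well.

Describe $\Pi$ by finitely many linear inequalities, including $r_i\ge0$. The set of inequalities active at the minimizer is locally constant on a dense open set. Take a ball on which it is constant.

There $(r(a),h(a))$ minimizes $\sum|r_i|^\alpha+h$ subject to the active equations, first locally and then globally by convexity. These equations force $h$ to be an affine function of $(a,r)$. Omit the coordinates for which $r_i=0$ is active. The problem takes the form

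$$V(a)=\min\Big\{\sum|r_i|^\alpha-\alpha\langle v,r\rangle\ \Big|\ r\in r^0+Ra+L\Big\}+\text{an affine function of }a,$$

with fixed $v,r^0,R,L$. Its optimality conditions are

$$r(a)\in r^0+Ra+L,\qquad f(a)\in v+L^\perp.\tag{4.2}$$

The remaining $r_i$ are positive, so the implicit function theorem gives analyticity.

By (4.2), $Dr(a)\xi\in R\xi+L$ and $Df(b)\eta\in L^\perp$. Hence $DV(b)\xi$ equals $\alpha\langle f(b)-v,R\xi\rangle$ up to a term independent of $b$. A second differentiation gives (4.1). ∎

## 5. Uniqueness assertions

In the first theorem, the two problems share only the exponent and the data space. Their dimensions, gauges, operators, restrictions and numbers of terms are arbitrary.

**Theorem 1.** *Let $\alpha>1$ be irrational. Let two problems (P) with exponent $\alpha$ have finite value functions $V$ and $\tilde V$ on an open set $\Omega$, and let $V-\tilde V$ be affine there. Then a dense open subset of $\Omega$ is covered by balls on which the two problems have the same cost terms.*

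**Proof of Theorem 1.** Take a ball on which Lemma 2 applies to both problems. Divide the nonconstant distances of both problems together into classes of proportional functions. If there are none, nothing is to be proved.

Choose positive representatives $z_1,\dots,z_N$ of the classes. The contributions of class $i$ to the two objectives are $w_iz_i^\alpha$ and $\tilde w_iz_i^\alpha$ with $w_i,\tilde w_i\ge0$. Scale $z_i$ so that $w_i+\tilde w_i=1$, and put $f=z^s$.

As $D^2V=D^2\tilde V$, formula (4.1) becomes

$$\sum_iw_i\,Dz_i(a)\xi\;Df_i(b)\eta=\frac1\alpha D^2V(b)[\xi,\eta]=\sum_i\tilde w_i\,Dz_i(a)\xi\;Df_i(b)\eta.\tag{5.1}$$

Adding the outer expressions shows that $\langle Dz(a)\xi,Df(b)\eta\rangle$ is independent of $a$. So $L_z\perp F_z$, and Lemma 1 gives $F_z^\perp=L_z$.

Let $M$ be the span of all $Dz(a)\xi$, and let $\Theta=\operatorname{diag}(w_i-\tilde w_i)$. Subtracting the outer expressions in (5.1) gives

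$$\Theta M\subset F_z^\perp=L_z\subset M.$$

Hence also $\Theta^2M\subset F_z^\perp$, and

$$0=\langle\Theta^2Dz(a)\xi,Df(a)\xi\rangle=s\sum_i(w_i-\tilde w_i)^2z_i(a)^{s-1}(Dz_i(a)\xi)^2$$

for all $a$ and $\xi$. No $z_i$ is constant. Therefore $w_i=\tilde w_i$ for every $i$. ∎

**Remark 1.** Let $\alpha$ be irrational and $l=0$. Suppose that the distances are nonconstant and pairwise non-proportional on a ball from Lemma 2. By (4.2), $L_r\subset L\subset F_r^\perp$, so Lemma 1 gives $L=L_r$. Now $r(a)+L$ is the affine hull of the smallest face through $r(a)$ of the upper image of the vector problem. Thus, among such problems, one scalarization determines both the efficient point and this affine hull, up to the order of the objectives.

For (H), the local information determines the whole problem.

**Theorem 2.** *Let $\alpha>1$ be irrational.*

*(i) Every problem (H) has the same value function as some reduced problem (H).*

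*(ii) Let $(N_0,R_0,L_0)$ be reduced, with solution $z_0$. Let $(N,R,L)$ be arbitrary, with solution $z$. If the value functions agree on a nonempty open set, there is a linear isometry $E:\ell_\alpha^{N_0}\to\ell_\alpha^N$ with*

$$z=Ez_0\ \text{ on }\mathbb R^k,\qquad EL_0\subset L,\qquad\operatorname{im}(ER_0-R)\subset L.\tag{5.2}$$

*In particular, the value functions agree everywhere, $N\ge N_0$, and $\dim L\ge\dim L_0$.*

*(iii) If in (ii) also $N=N_0$, or if $(N,R,L)$ is reduced, then $E$ is a signed permutation and $EL_0=L$.*

**Proof of Theorem 2.** Take any problem $(N,R,L)$ and a ball $\Omega$ from Lemma 2. The nonzero $z_i$ have constant signs there. By homogeneity, none of them is constant.

Write the cost terms as $\zeta_1^\alpha,\dots,\zeta_{N_1}^\alpha$ with $\zeta_j>0$. Then $z=E\zeta$ on $\Omega$, where the columns of $E$ are disjointly supported unit vectors of $\ell_\alpha^N$. So $E$ is an isometry. Let $E'$ arise by applying $J$ to the entries of $E$. Then

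$$J(Eu)=E'Ju,\qquad E^{\mathsf T}E'=I.$$

Fix $a_0\in\Omega$, and put $R_1=D\zeta(a_0)$ and $L_1=L_\zeta$. Differentiation of (2.1) gives

$$EL_1\subset L,\qquad\operatorname{im}(ER_1-R)\subset L,\qquad E'F_\zeta\subset L^\perp.$$

In particular $L_\zeta\perp F_\zeta$. Lemma 1 yields $F_\zeta=L_1^\perp$, and so

$$E'L_1^\perp\subset L^\perp.\tag{5.3}$$

Let $z_1(a)$ solve the problem $(N_1,R_1,L_1)$, now for arbitrary $a\in\mathbb R^k$. Then $Ez_1(a)\in Ra+L$. By (5.3), also $J(Ez_1(a))=E'Jz_1(a)\in L^\perp$. Condition (2.1) gives $z=Ez_1$ on all of $\mathbb R^k$. As $z_1=\zeta$ on $\Omega$, the new problem is reduced. This proves (i).

If $N=N_1$, or if the original problem is reduced, then $E$ has exactly one nonzero entry in each row and column. It is a signed permutation, $E'=E$, and (5.3) gives $EL_1=L$.

In the situation of (ii), Theorem 1 supplies a ball on which both problems have the same $\zeta$. The construction then produces the same $(N_1,R_1,L_1)$ for both. For the reduced problem, the associated isometry is a signed permutation carrying $L_1$ onto $L_0$. Composing its inverse with the other isometry proves (ii) and (iii). ∎

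**Remark 2.** For subspaces $L\subset M\subset\ell_\alpha^N$, the $\alpha$-th power of the norm of $M/L$ is a value function (H). Suppose $\alpha$ is irrational and $N$ is least possible for this normed space. Theorem 2 says that every linear isometry of $M/L$ onto another subquotient of $\ell_\alpha^N$ is induced by a signed permutation. In particular, for irrational $\alpha$ every subquotient of a space $\ell_\alpha^N$ has a finite group of linear isometries.

The third theorem concerns location problems. The distance need not be polyhedral here, but it must be symmetric.

**Theorem 3.** *Let $\alpha>1$ be irrational, and let $\gamma$ be a nonzero seminorm on a real vector space. Let two networks $G$ and $\tilde G$ with the same $m\ge3$ given points have the same value function in (1.1).*

*(i) On the real line, the optimal positions of either network are fixed linear combinations of the $a_i$ and the optimal positions of the other.*

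*(ii) If $G$ is reduced, then $\tilde G$ has at least as many edges and at least as many new points as $G$.*

*(iii) If $G$ is reduced, and $\tilde G$ is reduced or has no more edges than $G$, then the networks coincide, including their weights, after renumbering the new points.*

**Proof of Theorem 3.** Choose $y$ with $\gamma(y)=1$. The Hahn–Banach theorem gives a linear form $\varphi$ with $\varphi(y)=1$ and $|\varphi|\le\gamma$. The projection $x\mapsto\varphi(x)y$ increases no distance. So for given points on $\mathbb Ry$, the value of (1.1) is that of the problem on the line. Theorem 2 therefore applies.

The vectors of edge differences of both networks are injective linear images of the solution of one reduced problem. Positions are recovered by summing edge differences along paths from the given points. This proves (i). Assertion (ii) follows from Theorem 2(ii).

For (iii), Theorem 2 gives a signed permutation $E$ such that $(a,z)\mapsto(a,Ez)$ maps the space

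$$\{(a,z)\mid z\in Ra+L\}$$

of $G$ onto that of $\tilde G$. Add to both graphs an auxiliary edge of weight $1$ for each pair of given points, with coordinate $a_i-a_j$. A set of edge coordinates is linearly dependent on this space exactly when the edges contain a cycle. Thus $E$ gives a bijection between the edges of the enlarged graphs that preserves cycles in both directions and fixes the auxiliary edges.

The enlarged graph of $G$ stays connected after deletion of any two vertices. Otherwise some nonempty set $C$ of new points would have at most two neighbours outside $C$.

- With one neighbour, all edge differences at $C$ would vanish at the optimum.
- With two neighbours $u,v$, at least two edges meet $C$. By uniqueness, translation invariance and homogeneity, all their differences would be constant multiples of $x_u-x_v$.

Both cases contradict reducedness.

By Whitney's theorem [15], a cycle-preserving edge bijection from a 3-connected graph onto a connected graph is induced by a graph isomorphism. Parallel edges cause no difficulty, since parallel classes are preserved, and the case of three vertices is immediate. The isomorphism fixes every auxiliary edge. As $m\ge3$, it fixes every given point.

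Finally, the unique linear relation on a cycle is $\sum\pm w_e^{-1/\alpha}z_e=0$. Hence $\tilde w_e/w_e$ is constant on each cycle. Every edge lies on a cycle with an auxiliary edge, where this ratio is $1$. ∎

**Remark 3.** Reducedness can be certified at a single data point. Suppose all $z_e(a)$ are nonzero. The forms $Dz_e(a)$ are then multiples of the edge differences $\ell_e$ of the quadratic problem with weights

$$c_e=w_e|x_u(a)-x_v(a)|^{\alpha-2}.$$

It suffices that these linear forms are nonzero and pairwise non-proportional.

Conversely, take any such $c$ and any $a$ with all $\ell_e(a)\ne0$. Then $w_e=c_e|\ell_e(a)|^{2-\alpha}$ defines a reduced network. On a complete graph with $m\ge3$, every positive $c$ outside a proper algebraic set qualifies. Indeed, large weights can tie each new point to any chosen given point, and this separates any two prescribed edges. So there are reduced networks with three given points and any number of new ones.

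## 6. Rational exponents

Irrationality was used only in Step 1 of Lemma 1. It cannot be dropped from Theorem 1.

**Theorem 4.** *Let $\alpha>1$ be rational. Suppose that its numerator in lowest terms is odd, or that $\alpha$ or $\alpha/(\alpha-1)$ is an integer. Then there are two unrestricted problems (P), with $k=1$ and $\gamma_i=|\cdot|$, whose value functions differ by an affine function on an interval, while their cost terms differ on every subinterval.*

The proof uses a result of Abdesselam and Chipalkatti. For integers $1\le q<p$, let $P_n$ be the space of real polynomials of degree at most $qn$ in $t$ and at most $pn$ in $\tau$. Put

$$\delta G=(p\,\partial_tG-q\,\partial_\tau G)\big|_{\tau=t}.$$

By [1, Proposition 4.3 and formula (12)], for $n\ge3$,

$$\Lambda_n:=\operatorname{span}\{g(t)^qg(\tau)^p\mid\deg g\le n\}=P_n\cap\ker\delta.\tag{6.1}$$

In the language of [1], $\delta$ is the first transvectant. The real statement follows from the complex one because real polynomials are Zariski dense.

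**Proof of Theorem 4.** Write $s$ or $1/s$ as $p/q$ in lowest terms, with $q\le p$. The numerator of $\alpha$ is $p+q$.

*Step 1: reduction to an identity.* Consider finite systems $(w_i,g_i)$ of positive weights and distinct nonconstant polynomials with $g_i(0)=1$. It suffices to find two different systems satisfying

$$\sum_iw_i\,(g_i^q)'(t)\,(g_i^p)'(\tau)=\psi(\tau)\tag{6.2}$$

with the same polynomial $\psi$.

Indeed, let $s=p/q$. Near $t=0$, put $z_i=w_i^{1/\alpha}g_i^q$ and $f=z^s$. Equation (6.2) gives $L_z\perp F_z$. Consider

$$V(t)=\min_{x\in L_z}\ \|z(0)+tz'(0)+x\|_\alpha^\alpha-\alpha\langle f(0),x\rangle.$$

The point $x=z(t)-z(0)-tz'(0)$ lies in $L_z$. It is optimal because $f(t)-f(0)\perp L_z$. So $V''=\alpha\psi$ near $0$, and the cost terms are the $w_ig_i^{p+q}$. The two systems give the required problems.

If $s=q/p$, put $z_i=w_i^{1/\alpha}g_i^p$ instead. Setting $t=\tau$ in (6.2) shows that $\psi>0$ on some interval near $0$. With $\int\psi$ as the parameter on this interval, the same construction applies.

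For $q=1$, take $g_i=1+\lambda_it$ with $p+1$ distinct nonzero numbers $\lambda_i$. Any weights satisfy an identity (6.2). The $p+1$ polynomials $\lambda_i(g_i^p)'$ have degree $p-1$ and are linearly dependent. So different positive weights give the same $\psi$.

It remains to treat $1<q<p$ with $p+q$ odd.

*Step 2: a separation argument.* Put $j_0=p^2+1$ and $d=(q+1)j_0$, and fix $n\ge d$. Let $\mathcal C$ be the convex cone generated by the polynomials $g(t)^qg(\tau)^p$ with $\deg g\le n$ and $g(0)>0$. It spans $\Lambda_n$. Let $\mathcal L\subset P_n$ be spanned by the monomials $t^i\tau^j$ with $i\le1$ or $j=0$.

Suppose some $G\in\mathcal L$ lies in the relative interior of $\mathcal C$. Applying $\partial_t\partial_\tau$ to a representation of $G$ gives (6.2). For any further nonconstant $g$ of degree at most $n$ with $g(0)=1$, the polynomial $G-\varepsilon g(t)^qg(\tau)^p$ stays in $\mathcal C$ for small $\varepsilon>0$. This gives a second system, and the proof is finished.

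Assume that no such $G$ exists. By [11, Theorem 11.2], some linear form $\Phi$ on $P_n$ vanishes on $\mathcal L$ and is positive on the relative interior of $\mathcal C$. Write $\phi_{ij}=\Phi(t^i\tau^j)$ and

$$\beta(g)=\Phi\big(g(t)^qg(\tau)^p\big).$$

Then $\beta(g)\ge0$ whenever $g(0)\ge0$. It will be shown that $\beta\equiv0$, which is a contradiction.

*Step 3: $\beta$ depends only on low coefficients.* Since $p+q$ is odd, $\beta(-g)=-\beta(g)$. Hence $\beta(g)=0$ if $g(0)=0$, and $\Phi$ vanishes on $t^q\tau^p\Lambda_{n-1}$. By (6.1), this space is the kernel of $\delta$ on $t^q\tau^pP_{n-1}$.

As $\delta(t^i\tau^j)=(pi-qj)t^{i+j-1}$, there are numbers $\mu_l$ such that

$$\phi'_{ij}:=\phi_{ij}-(pi-qj)\mu_{i+j}$$

vanishes whenever $i\ge q$ and $j\ge p$. The form $\Phi'$ with these coefficients agrees with $\Phi$ on $\Lambda_n$.

Insert $g=g_0+\lambda t^ph$, where $g_0(0)=1$, $\deg g_0<p$ and $\deg h\le n-p$. The coefficient of $\lambda^p$ in $\beta(g)$ is

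$$\sum_{i<q}[t^i]g_0^q\cdot\Phi'\big(t^i\tau^{p^2}h(\tau)^p\big),$$

where $[t^i]$ denotes the coefficient of $t^i$. No higher power of $\lambda$ occurs, so this sum is nonnegative.

The numbers $[t^i]g_0^q$ for $1\le i<q$ can be prescribed arbitrarily. The powers $h^p$ span all polynomials of degree at most $p(n-p)$. Therefore

$$\phi'_{ij}=0\qquad(i\ge1,\ j\ge p^2).$$

From $\phi_{1j}=0$ it follows that $\mu_l=0$ for $j_0\le l\le pn+1$. From $\phi_{0j}=\phi_{i0}=0$ it then follows that $\phi'_{0j}=0$ for $j\ge j_0$ and $\phi'_{i0}=0$ for $i\ge j_0$. In particular, $\phi'_{ij}=0$ whenever $j\ge j_0$.

Now insert $g=g_0+\lambda t^{j_0}h$, with $g_0(0)=1$, $\deg g_0<j_0$ and $\deg h\le n-j_0$. The highest possible power is $\lambda^q$, with coefficient

$$\sum_{j<j_0}[t^j]g_0^p\cdot\Phi'\big(t^{qj_0}h(t)^q\tau^j\big).$$

The same argument gives $\phi'_{ij}=0$ for $i\ge qj_0$ and $j\ge1$. Altogether, $\phi'_{ij}=0$ for $i+j\ge d$.

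Replace all $\mu_l$ with $l>pn+1$ by zero, and redefine $\phi_{ij}=\phi'_{ij}+(pi-qj)\mu_{i+j}$. This changes $\Phi$ neither on $\Lambda_n$ nor on $\mathcal L$. Now $\phi_{ij}=0$ for $i+j\ge d$.

*Step 4: the contradiction.* Regard $\Phi$ as a bilinear form on $\mathcal A=\mathbb R[t]/(t^d)$. Every $z\in\mathcal A$ with $z(0)>0$ has the form $g^q$ with $g(0)>0$. Thus

$$\Phi(z,z^{p/q})\ge0.$$

Since $\Phi(1,\cdot)=\Phi(t,\cdot)=0$, equality holds at each $z=1+\varepsilon t$. Differentiation at this minimum in a direction $y\in\mathcal A$ gives

$$\Phi\big(y,(1+\varepsilon t)^{p/q}\big)=0.$$

Because $p/q$ is not an integer, the elements $(1+\varepsilon t)^{p/q}$ span $\mathcal A$. Hence $\Phi=0$ and $\beta\equiv0$. ∎

**Remark 4.** Counterexamples of bounded size exist for only finitely many exponents. Bound all dimensions, the number of terms, and the number of inequalities describing the gauges and the cone. The conclusions of Theorems 1 and 2, and of Theorem 3 on the line, are then first-order statements about $\alpha$ in the real field with exponentiation. By Wilkie's theorem [16], the set of $\alpha>1$ for which one of them fails is a finite union of points and intervals. It contains no irrational number, so it is finite.

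## 7. Conclusions and summary

The information contained in the value function of a finite-dimensional problem with a common exponent $\alpha>1$ was investigated. The results are as follows.

1. For irrational $\alpha$, polyhedral gauges and polyhedral restrictions, the value function determines the cost terms on a dense open set. This holds for all operators and weights.
2. For irrational $\alpha$, every value function (H) has a reduced realization, unique up to signed permutations and changes of $R$ modulo $L$. It is determined by the values on any open set, and it minimizes both the number of terms and the number of control variables.
3. For irrational $\alpha$ and any nonzero seminorm, a reduced network with at least three given points is determined by its value function among all networks with no more edges.
4. The first result fails for every rational $\alpha$ with odd numerator, and also for integers and their conjugate exponents. For problems of bounded size, only finitely many exponents are exceptional.

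The remaining rational exponents with even numerator are not decided here. Nor are problems with several different exponents, or problems that combine general operators with non-polyhedral gauges.
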